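\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{mechanism}{Mechanism}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\SU}{SU}
\DeclareMathOperator{\MU}{MU}

\begin{document}

\title{The Price of Unanimity in Strategic Obnoxious Facility Location}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study randomized mechanisms, strategyproof in expectation, that place an obnoxious facility on a segment. Chan, Lin and Wang (2026) recently broke the ratio $\frac32$ for social utility, using a mechanism that may overrule the agents even when they all report the same location. We ask whether this is necessary, and to what extent. We prove that every unanimous strategyproof mechanism is a randomized vote between the two endpoints, except on profiles that occupy both endpoints, where it is no better than that vote for any agent. Hence the $\frac32$-approximation mechanism of Cheng, Yu and Zhang (2013) is an optimal unanimous mechanism for every number $n\ge2$ of agents. We then allow agents who all agree to lose an $\eps$ fraction of the segment length in expectation. For social utility and even $n$, the optimal ratio is $\frac32-\sqrt{3\eps/2}\pm O(\eps^{3/4})$ as $\eps\to0$. The upper bound holds for all $n$ and uses a universally strategyproof mechanism. At $\eps=\frac1{168}$ its ratio is below $1.449$, improving the $1.47359$ of Chan, Lin and Wang. For minimum utility, the optimal ratio lies between $\Omega(1/\sqrt\eps)$ and $O(\sqrt{n/\eps})$, so it is $\Theta(1/\sqrt\eps)$ for each fixed $n\ge2$.
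\end{abstract}

\section{Introduction}

In strategic facility location, a planner chooses a site from the locations reported by self-interested agents. The aim is to approximate a social objective without payments and without rewarding false reports~\cite{PT}. When the facility is obnoxious, such as a landfill, an agent's utility is her distance from it.

Cheng et al.~\cite{CYZ} gave the first approximation mechanisms for this problem on a segment. Their randomized mechanism counts the agents in each half and then draws one of the two endpoints. It is a $\frac32$-approximation for social utility. Deterministic strategyproof mechanisms have at most two possible outcomes~\cite{IN,FLS}, and their best ratios are $3$ for social utility and unbounded for minimum utility. Feigenbaum et al.~\cite{FLS} proved randomized lower bounds of $2/\sqrt3$ and $\frac32$ for the two objectives. Chan et al.~\cite{CLWa} showed that a uniformly random point is an $O(\sqrt n)$-approximation for minimum utility.

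Most recently, Chan et al.~\cite{CLW} raised the lower bounds to $\frac{105}{88}$ and, asymptotically, $2$. They also obtained upper bounds of $1.47359$ and $\sqrt n+O(1)$. Both of their mechanisms lack a property that the mechanism of Cheng et al.\ has. If every agent lives at the left endpoint, then everyone wants the facility at the right endpoint. Yet the Random Threshold Dictator of~\cite{CLW} misses that endpoint by $23.25\%$ of the segment on average, and their minimum-utility mechanism misses it by $50\%$. We therefore ask:
\begin{quote}
\emph{Must a strategyproof mechanism disobey a unanimous population in order to serve a divided one well? If so, by how much?}
\end{quote}

\subsection{Our Results}

Call a mechanism \emph{$\eps$-unanimous} if, whenever all agents share a location, their expected utility is within $\eps$ times the segment length of the best possible. It is \emph{unanimous} if $\eps=0$. Every ex post Pareto efficient mechanism is unanimous.

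Our first result is a characterization (Theorem~\ref{thm:char}). Unless both endpoints are occupied, a unanimous strategyproof mechanism outputs only endpoints, with probabilities that depend only on whether each agent is left of, at, or right of the midpoint. We assume strategyproofness only in expectation, and we need no anonymity, continuity or measurability in the reports. It follows that the mechanism of Cheng et al.\ is an optimal unanimous mechanism for social utility (Theorem~\ref{thm:exact}).

We then determine what is gained by relaxing unanimity. For social utility, a loss of $\eps$ buys an improvement of order $\sqrt\eps$, and we find the exact leading constant for even $n$ (Theorems~\ref{thm:su-upper} and~\ref{thm:su-lower}). A loss below $0.6\%$ already allows a universally strategyproof mechanism with a better guarantee than that of~\cite{CLW}. For minimum utility, we find the exact order in $\eps$ for each fixed $n$ (Theorems~\ref{thm:mu-upper} and~\ref{thm:mu-lower}). Table~\ref{tab} collects the bounds.

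\begin{table}[t]
\centering\small
\caption{Bounds for strategyproof mechanisms with $n\ge2$ agents and small $\eps>0$. The previous lower bounds were proved without any unanimity assumption.}
\label{tab}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lllll}
\toprule
Objective & Class & Bound & Previous & This paper\\
\midrule
Social & unanimous & Lower & $\frac{105}{88}$~\cite{CLW} & $\frac32$ (even $n$; tight)\\
Social & $\eps$-unanimous & Upper & $\frac32$~\cite{CYZ} & $\frac32-\sqrt{3\eps/2}+O(\eps)$\\
Social & $\eps$-unanimous & Lower & $\frac{105}{88}$~\cite{CLW} & $\frac32-\sqrt{3\eps/2}-O(\eps^{3/4})$ (even $n$)\\
Social & universally SP & Upper & $1.47359$~\cite{CLW} & $1.449$\\
Minimum & $\eps$-unanimous & Upper & -- & $O(\sqrt{n/\eps})$\\
Minimum & $\eps$-unanimous & Lower & $2$ as $n\to\infty$~\cite{CLW} & $\Omega(1/\sqrt\eps)$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Additional Related Work}

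The closest result to our characterization is due to Peters et al.~\cite{PRSS}. They showed that unanimous strategyproof probabilistic rules on single-dipped domains use only two alternatives and are mixtures of deterministic rules; see~\cite{BBM,Man} for the deterministic case. Their strategyproofness is ordinal: the truthful lottery must stochastically dominate all deviations. We have only one inequality per deviation, and this difference can matter. For a desirable facility, the left-right-middle mechanism of~\cite{PT} is unanimous and strategyproof in expectation, but not in the ordinal sense.

For unrestricted cardinal utilities, Hylland's theorem~\cite{Hyl,DPS} says that unanimity and strategyproofness force random dictatorship. Theorem~\ref{thm:char} is a counterpart for the one-parameter family of distance utilities. Its proof adapts Myerson's payment identity~\cite{Mye} and a discrete form of the mixed-derivative reasoning of Laffont and Maskin~\cite{LM}. Our social-utility mechanism takes its randomly shifted candidate pairs from~\cite{CLW}.

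\section{Preliminaries}

We scale the segment to $[-1,1]$, which changes no ratio. There are $n\ge2$ agents, with location profile $\x\in[-1,1]^n$. A mechanism $f$ maps each profile to a lottery over $[-1,1]$. An agent at $t$ has utility $u(t,L)=\E_{Y\sim L}|t-Y|$ for a lottery $L$.

The mechanism is \emph{strategyproof} (SP) if $u(x_i,f(\x))\ge u(x_i,f(x_i',\x_{-i}))$ for all $\x$, $i$ and $x_i'$. It is \emph{universally SP} if it is a distribution over deterministic SP mechanisms. For $\eps\in[0,1]$, it is \emph{$\eps$-unanimous} if
\[
u(t,f(t,\dots,t))\ge 1+|t|-2\eps\qquad\text{for all }t\in[-1,1].
\]
The characterization and the lower bounds use this condition only at $t=\pm1$.

The \emph{social utility} and \emph{minimum utility} of a lottery are
\[
\SU(\x,L)=\E_{Y\sim L}\sum_i|x_i-Y|,\qquad \MU(\x,L)=\E_{Y\sim L}\min_i|x_i-Y|.
\]
A mechanism is an $\alpha$-approximation if it obtains at least $1/\alpha$ of the optimum on every profile. With $\mu=\frac1n\sum_i x_i$, the optimal social utility is $n(1+|\mu|)$.

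For a lottery $L$ and $Y\sim L$, define
\[
m=\E Y,\qquad w(t)=1-mt-u(t,L),\qquad b=w(0)=1-\E|Y|.
\]
The lottery on $\{-1,1\}$ with mean $m$ gives utility $1-mt$ at $t$. Thus $w(t)$ is the utility wasted by using interior points, and $b=0$ exactly when $L$ is supported on the endpoints.

\begin{lemma}\label{lem:waste}
For all $t$, we have $(1-|t|)b\le w(t)\le(1+|t|)b$. Moreover, $w$ is $2b$-Lipschitz on $[-\frac13,\frac13]$.
\end{lemma}

\begin{proof}
The function $w$ is concave and vanishes at $\pm1$. For $t\ge0$, concavity on $[0,1]$ gives the lower bound, and concavity on $[-1,t]$ gives the upper bound. The case $t<0$ is symmetric. The one-sided derivatives at $t$ have absolute value at most $w(t)/(1-|t|)$, which is at most $2b$ when $|t|\le\frac13$.
\end{proof}

We also use a standard fact about agents who share a location (cf.~\cite{LSWZ}).

\begin{lemma}\label{lem:group}
Let $f$ be SP, and obtain $\x'$ from $\x$ by changing the reports of a possibly empty set of agents located at $t$. Then $u(t,f(\x))\ge u(t,f(\x'))$.
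\end{lemma}

\begin{proof}
Change the reports one at a time and apply SP at each step.
\end{proof}

\section{Unanimous Mechanisms}\label{sec:char}

Write $\sgn\x\in\{-1,0,1\}^n$ for the vector of signs of a profile.

\begin{mechanism}
(Endpoint Vote). Fix a coordinatewise nonincreasing function $p:\{-1,0,1\}^n\to[0,1]$ with $p(-1,\dots,-1)=1$ and $p(1,\dots,1)=0$. Output $1$ with probability $p(\sgn\x)$, and output $-1$ otherwise.
\end{mechanism}

\begin{theorem}\label{thm:char}
Every Endpoint Vote is unanimous and universally SP. Conversely, for every unanimous SP mechanism $f$ there is an Endpoint Vote $f^*$ such that $f(\x)=f^*(\x)$ unless $\x$ has agents at both $-1$ and $1$. On those remaining profiles, $f(\x)$ and $f^*(\x)$ have the same mean, so every agent weakly prefers $f^*(\x)$.
\end{theorem}

The exception is needed. With two agents, let a random one choose her farthest endpoint, but output $0$ on the profiles $(-1,1)$ and $(1,-1)$. This mechanism is unanimous and SP.

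The idea of the proof is to regard the mean $m$ as an allocation and the waste $b$ as a payment. The leftmost agents can buy a larger mean and the rightmost agents a smaller one, but both groups bear the same payment. This forces the payment to be nearly a sum of two one-sided terms, and unanimity bounds each term. We prove the lemmas for general $\eps$, since they also give our lower bounds.

Fix an $\eps$-unanimous SP mechanism $f$ and a profile $\x$, and let $\delta=2\eps$. For $a,c\in[0,1]$, define the \emph{clipped profile} $\x^{a,c}$ by
\[
x_i^{a,c}=\min\{c,\max\{-a,x_i\}\}.
\]
Let $m(a,c)$, $b(a,c)$ and $w_{a,c}$ be the quantities associated with $f(\x^{a,c})$. The values $|x_i|$ that lie in $(0,1)$ cut $[0,1]$ into $\nu\le n+1$ closed intervals, which we call \emph{pieces}. Set $\Lambda=14\nu$.

Suppose that $a,a'$ lie in a common piece. Then $\x^{a',c}$ arises from $\x^{a,c}$ by moving a possibly empty set of agents from $-a$ to $-a'$. The same holds on the right side for $c,c'$ in a common piece. Lemma~\ref{lem:group} gives
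\begin{align}
a\,m(a,c)-w_{a,c}(-a)&\ge a\,m(a',c)-w_{a',c}(-a),\label{eq:left}\\
-c\,m(a,c)-w_{a,c}(c)&\ge -c\,m(a,c')-w_{a,c'}(c).\label{eq:right}
\end{align}
Since $0\le w\le 2b$, applying \eqref{eq:left} in both directions shows that, for $a,a'>0$ in a common piece,
\begin{equation}\label{eq:osc}
|m(a,c)-m(a',c)|\le\frac{2\max\{b(a,c),b(a',c)\}}{\min\{a,a'\}}.
\end{equation}
The analogous bound holds in the second variable.

\begin{lemma}\label{lem:axes}
For all $a,c\in[0,1]$, we have $b(a,0)\le\delta$ and $b(0,c)\le\delta$.
\end{lemma}

\begin{proof}
By symmetry, consider $\z=\x^{0,c}\in[0,1]^n$. For $t\in[0,1]$, let $z_i^t=\max\{z_i,t\}$ and $\phi(t)=u(t,f(\z^t))-t$. If $t'<t$ and no $z_i$ lies strictly between them, then $\z^t$ arises from $\z^{t'}$ by moving the agents at $t'$. By Lemma~\ref{lem:group} and the triangle inequality,
\[
\phi(t')\ge u(t',f(\z^t))-t'\ge u(t,f(\z^t))-t=\phi(t).
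\]
Finitely many such steps give $1-b(0,c)=\phi(0)\ge\phi(1)\ge1-\delta$.
\end{proof}

The next lemma is an approximate payment identity. We use finite sums so that no measurability is needed.

\begin{lemma}\label{lem:pay}
Let $0<h\le\frac1{12}$, and let $a=ih\le1$ for an integer $i\ge0$. If $b(s,c)\le B$ for all $s\in[0,a]$, then
\[
\Big|\,h\sum_{0\le k<i}\big(m(a,c)-m(kh,c)\big)-\big(b(a,c)-b(0,c)\big)\Big|\le\Lambda(aB+h).
\]
The same holds in the second variable, with $-m$ in place of $m$.
\end{lemma}

\begin{proof}
We omit $c$ from the notation. Let
\[
U(s)=u(-s,f(\x^{s,c}))-1=s\,m(s)-w_s(-s),
\]
and write $U_k=U(kh)$ and $m_k=m(kh)$. By \eqref{eq:left} and the triangle inequality, $U$ is $1$-Lipschitz on each piece, and hence on $[0,1]$.

First let $a\le\frac13$. If the cell $[kh,(k+1)h]\subseteq[0,a]$ lies in a piece, then \eqref{eq:left} in both directions and Lemma~\ref{lem:waste} give
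\[
hm_k-2Bh\le U_{k+1}-U_k\le hm_{k+1}+2Bh.
\]
At most $\nu-1$ cells lie in no piece. On these, both inequalities hold with an extra error of $2h$, because $|U_{k+1}-U_k|\le h$ and $|m|\le1$. Summing over cells and using $m_i-m_0\le2$, we get
\[
\Big|U(a)-U(0)-h\sum_{k<i}m_k\Big|\le2aB+2\nu h.
\]
Now $U(a)-U(0)=a\,m(a)-w_a(-a)+b(0)$, and $|w_a(-a)-b(a)|\le aB$ by Lemma~\ref{lem:waste}. So the error in the statement is at most $3aB+2\nu h$.

Next let $a>\frac13$, and choose a multiple $a_0$ of $h$ in $[\frac14,\frac13]$. By \eqref{eq:osc}, applied piece by piece, any two values of $m$ on $[a_0,a]$ differ by at most $8\nu B$. Passing from $a_0$ to $a$ changes the sum term in the statement by
\[
a_0\big(m(a)-m(a_0)\big)+h\sum_{a_0\le kh<a}\big(m(a)-m_k\big),
\]
whose absolute value is at most $8\nu aB$. It changes the $b$ term by at most $B\le3aB$. The total error is at most $(8\nu+6)aB+2\nu h\le\Lambda(aB+h)$.
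\end{proof}

We now compare the two payment identities. This is the main step.

\begin{lemma}\label{lem:key}
Let $B$ be the supremum of $b$ on $[0,a]\times[0,c]$. Then
\begin{equation}\label{eq:key}
b(a,c)\le b(a,0)+b(0,c)+6\Lambda B\sqrt{ac}.
\end{equation}
Consequently, $b(a,c)\le4\delta$ whenever $\min\{a,c\}\le(12\Lambda)^{-2}$.
\end{lemma}

\begin{proof}
Inequality \eqref{eq:key} is trivial if $ac=0$, so let $a,c>0$. Fix an integer $M\ge12$, and consider the grid $s_i=ia/M$, $t_j=jc/M$ for $0\le i,j\le M$. For a function $F$ on the grid, define
\begin{align*}
P_1F(s_i,t_j)&=\frac aM\sum_{k<i}\big(F(s_i,t_j)-F(s_k,t_j)\big),\\
P_2F(s_i,t_j)&=\frac cM\sum_{k<j}\big(F(s_i,t_j)-F(s_i,t_k)\big).
\end{align*}
These linear operators act on different variables, so they commute. At a grid point $(s,t)$, Lemma~\ref{lem:pay} says that
\[
P_1m=b(s,t)-b(0,t)+e_1,\qquad -P_2m=b(s,t)-b(s,0)+e_2,
\]
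where $|e_1|\le\Lambda(sB+1/M)$ and $|e_2|\le\Lambda(tB+1/M)$.

Apply $P_2$ to the first equation and $P_1$ to the second, and add. The terms in $m$ cancel. Let $D(s,t)=b(s,t)-b(s,0)-b(0,t)$. Since each operator annihilates functions of the other variable alone,
\[
(P_1+P_2)D=-P_2e_1-P_1e_2\le4\Lambda Bst+\frac{2\Lambda}{M}(s+t).
\]

Let $H_i=\sum_{k=1}^i1/k$, with $H_0=0$, and define
\[
\Phi(s_i,t_j)=6\Lambda B\sqrt{s_it_j}+\frac{2\Lambda}{M}(H_i+H_j).
\]
Since $\sum_{k<i}(H_i-H_k)=i$, we have $(P_1+P_2)(H_i+H_j)=s_i+t_j$. Also $\frac aM\sum_{k<i}\sqrt{s_k}\le\frac23s_i^{3/2}$, and likewise in the second variable. Therefore
\[
(P_1+P_2)\sqrt{st}\ge\tfrac13(s+t)\sqrt{st}\ge\tfrac23st.
\]
Hence $F=D-\Phi$ satisfies $(P_1+P_2)F\le0$. Explicitly,
\[
(s_i+t_j)F(s_i,t_j)\le\frac aM\sum_{k<i}F(s_k,t_j)+\frac cM\sum_{k<j}F(s_i,t_k).
\]
As $F(0,0)=-b(0,0)\le0$, induction on $i+j$ gives $F\le0$ on the grid. Thus $D(a,c)\le6\Lambda B\sqrt{ac}+4\Lambda H_M/M$, and letting $M\to\infty$ proves \eqref{eq:key}.

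If $\min\{a,c\}\le(12\Lambda)^{-2}$, apply \eqref{eq:key} and Lemma~\ref{lem:axes} at every point of $[0,a]\times[0,c]$. This gives $B\le2\delta+B/2$. Since $B$ is finite, $B\le4\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:char}]
An Endpoint Vote is clearly unanimous. It can be implemented by drawing $\xi$ uniformly from $[0,1)$ and outputting $1$ exactly when $\xi<p(\sgn\x)$. For each $\xi$ this is a monotone vote between two points, which is SP.

Now let $f$ be unanimous and SP, so that $\delta=0$, and fix $\x$. Choose $\rho>0$ smaller than $(12\Lambda)^{-2}$ and smaller than every nonzero $|x_i|$. List $\rho$, $1$ and the nonzero values $|x_i|$ as $\rho=a_0<a_1<\dots<a_K=1$. Put $m^*=m(\rho,\rho)$. We claim that
\[
m(a_i,a_j)=m^*\ \text{ for all }i,j,\qquad b(a_i,a_j)=0\ \text{ unless }i=j=K.
\]
If $i=0$ or $j=0$, this follows from Lemma~\ref{lem:key} and \eqref{eq:osc}. Otherwise we use induction on $i+j$. Let $(a,c)=(a_i,a_j)$. The lotteries at $(a_{i-1},c)$ and $(a,a_{j-1})$ have mean $m^*$ and no waste. So \eqref{eq:left} and \eqref{eq:right} give
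\[
a\big(m(a,c)-m^*\big)\ge w_{a,c}(-a)\ge0,\qquad c\big(m^*-m(a,c)\big)\ge w_{a,c}(c)\ge0.
\]
Therefore $m(a,c)=m^*$ and $w_{a,c}(-a)=w_{a,c}(c)=0$. By Lemma~\ref{lem:waste}, $b(a,c)=0$ unless $a=c=1$. This proves the claim.

Since $\x=\x^{1,1}$, the lottery $f(\x)$ has mean $m^*$. If some endpoint is unoccupied, then $\x$ also equals $\x^{a_{K-1},1}$ or $\x^{1,a_{K-1}}$, so $f(\x)$ is supported on the endpoints.

Next, $\x^{\rho,\rho}=\rho\sgn\x$, and any two profiles admit a common choice of $\rho$. Hence $m^*$ depends only on $\sgn\x$, and we may set $p(\sgn\x)=(1+m^*)/2$. Unanimity gives the two prescribed values of $p$. Strategyproofness on $\{-\frac12,0,\frac12\}^n$ shows that $p$ is nonincreasing. The final assertion of the theorem follows from $w\ge0$.
\end{proof}

\section{Social Utility}

\subsection{Upper Bound}

The mechanism of~\cite{CLW} draws a threshold from the whole segment and lets one random agent choose between two points symmetric about it. We use the same pairs of points. However, we keep the threshold near the midpoint and decide by a quota that favors the interior candidate.

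Fix $\tau\in(0,\frac14]$, and set
\[
\lambda=\frac{2\tau}{3(1+3\tau)},\qquad \kappa=\frac23-\lambda=\lambda\Big(\frac1\tau+2\Big),\qquad \eta=\lambda(1-\tau).
\]
Both $\lambda$ and $\eta$ increase on this range, so $\lambda\le\frac2{21}$, $\kappa\ge\frac47$ and $\eta\le\frac1{14}$. For $t\ge0$, let $q(t)$ and $\ell(t)$ be the fractions of agents with $x_i>t$ and with $x_i<-t$, respectively. Write $q=q(0)$ and $\ell=\ell(0)$.

\begin{mechanism}
(Near-Midpoint Quota Mechanism $\mathcal Q_\tau$). Draw $T$ uniformly from $[0,\tau]$, and independently choose one of three branches.
\begin{enumerate}
\item With probability $1-\lambda$: output $-1$ if $q>0=\ell$, and output $1$ if $\ell>0=q$. In all other cases, output $-1$ with probability $\frac12+\frac{\kappa(q-\ell)}{2(1-\lambda)}$, and $1$ otherwise.
\item With probability $\lambda/2$: output $2T-1$ with probability $\pi_+=\min\{1,2q(T)\}$, and $1$ otherwise.
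\item With probability $\lambda/2$: output $1-2T$ with probability $\pi_-=\min\{1,2\ell(T)\}$, and $-1$ otherwise.
\end{enumerate}
\end{mechanism}

\begin{theorem}\label{thm:su-upper}
The mechanism $\mathcal Q_\tau$ is universally SP and $\eps$-unanimous for $\eps=\frac{\tau^2}{6(1+3\tau)}$. For every $n$, its approximation ratio for social utility is at most
\[
\Big(\frac23+\frac\eta3-\frac{\eta^2}{15}\Big)^{-1}=\frac32-\sqrt{\frac{3\eps}2}+O(\eps).
\]
For $\tau=\frac14$, we have $\eps=\frac1{168}$ and the ratio is at most $\frac{2940}{2029}<1.449$.
\end{theorem}

We begin with the incentive and unanimity properties.

\begin{lemma}\label{lem:sp}
$\mathcal Q_\tau$ is universally SP and $\frac{\lambda\tau}4$-unanimous.
\end{lemma}

\begin{proof}
The first branch is an Endpoint Vote. In the second, draw $\xi$ uniformly from $[0,1)$ and output $2T-1$ exactly when $\xi<\pi_+$. For fixed $T$ and $\xi$, this is a monotone vote between $2T-1$ and $1$. It counts exactly the agents who strictly prefer $2T-1$, so it is SP. The third branch is symmetric.

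Suppose that all agents are at $t\ge0$. The first and third branches are then optimal. The second loses at most $2T$ if $t>T$, and loses $2t\le2T$ otherwise. The expected loss is thus at most $\lambda\tau/2$. The case $t<0$ is symmetric.
\end{proof}

\begin{lemma}\label{lem:ratio}
Let $\theta=\frac\eta3-\frac{\eta^2}{15}$. On every profile, $W=\frac1n\SU(\x,\mathcal Q_\tau(\x))$ satisfies $W\ge(\frac23+\theta)(1+|\mu|)$.
\end{lemma}

\begin{proof}
The mechanism commutes with reflection, so assume $\mu\ge0$. This excludes the case $\ell>0=q$. The points $-1$ and $1$ have average utilities $1+\mu$ and $1-\mu$, and moving either inward by $2T$ loses at most $2T$. Since $q-\ell\ge2q-1$,
\begin{equation}\label{eq:W}
W\ge1+\kappa(2q-1)\mu+\lambda\,\E_T\big[\pi_+(\mu-T)-\pi_-(\mu+T)\big].
\end{equation}
Let $A=\frac1n\sum_{x_i<0}|x_i|$ and $Z=\frac1n\sum_{x_i>0}(1-x_i)$. Then $q=\mu+A+Z$.

First suppose that $\mu\le\frac14$. We have $(2q-1)\mu\ge(2\mu-1)\mu\ge-\frac18$. The bracket in \eqref{eq:W} is at least $-\max\{2T,\mu+T\}\ge-\frac12$. Using $\theta\le\frac1{42}$, we get
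\[
W\ge1-\frac\kappa8-\frac\lambda2=\frac{11}{12}-\frac{3\lambda}8\ge\frac{148}{168}>\frac{145}{168}\ge\Big(\frac23+\theta\Big)(1+\mu).
\]

Now suppose that $\mu\ge\frac14$, so $\mu\ge T$. Each agent in $(0,T]$ contributes at least $(1-T)/n$ to $Z$. Hence $q(T)\ge q-Z/(1-T)\ge\mu-Z/3$, and
\[
\E_T[\pi_+(\mu-T)]\ge\min\{1,2\mu\}\Big(\mu-\frac\tau2\Big)-\frac23Z\mu.
\]
Also $\E_T\,\ell(T)\le A/\tau$. As $\ell(T)$ is nonincreasing in $T$, Chebyshev's integral inequality gives
\[
\lambda\,\E_T[\pi_-(\mu+T)]\le\frac{2\lambda A}\tau\Big(\mu+\frac\tau2\Big)\le2\lambda A\mu\Big(\frac1\tau+2\Big)=2\kappa A\mu.
\]
Substitute these bounds and $q=\mu+A+Z$ into \eqref{eq:W}. The terms in $A$ cancel, and the coefficient of $Z$ is nonnegative. Thus
\[
W\ge1+\kappa(2\mu-1)\mu+\lambda\min\{1,2\mu\}\Big(\mu-\frac\tau2\Big).
\]
Writing $\mu=\frac12+d$ and using $\kappa+\lambda=\frac23$, we obtain
\[
W-\Big(\frac23+\theta\Big)(1+\mu)\ge
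\begin{cases}
\frac{\eta^2}{10}-\theta d+2\kappa d^2\ \ge\ \frac{\eta^2}{10}-\frac{\theta^2}{8\kappa}, & d\ge0,\\[4pt]
\frac{\eta^2}{10}+(\eta-\theta)d+\frac43d^2\ \ge\ \frac{\eta^2}{10}-\frac{3(\eta-\theta)^2}{16}, & d\le0.
\end{cases}
\]
Both expressions are positive, because $0.3\eta\le\theta\le\eta/3$ and $\kappa\ge\frac47$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:su-upper}]
Lemmas~\ref{lem:sp} and~\ref{lem:ratio} give the stated $\eps$ and the ratio $(\frac23+\theta)^{-1}$. As $\tau\to0$, we have $\tau=\sqrt{6\eps}+O(\eps)$ and $\theta=\frac29\tau+O(\tau^2)$. So the ratio is $\frac32-\frac\tau2+O(\tau^2)=\frac32-\sqrt{3\eps/2}+O(\eps)$. At $\tau=\frac14$, we have $\eta=\frac1{14}$ and $\frac23+\theta=\frac{2029}{2940}$.
\end{proof}

\subsection{Lower Bound}

We first settle the case of exact unanimity.

\begin{theorem}\label{thm:exact}
For every $n\ge2$, the optimal approximation ratio of unanimous SP mechanisms for social utility is $1+2\lfloor n/2\rfloor\lceil n/2\rceil/n^2$, which is $\frac32$ for even $n$. The mechanism of Cheng et al.~\cite{CYZ} attains it.
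\end{theorem}

\begin{proof}
Split the agents into two groups with fractions $\ell=\lfloor n/2\rfloor/n$ and $q=1-\ell$. For small $\xi>0$, place the groups at $(-\xi,1)$ in one profile and at $(-1,\xi)$ in another. By Theorem~\ref{thm:char}, both profiles receive the same endpoint lottery, whose mean $m$ does not depend on $\xi$. Letting $\xi\to0$, an $\alpha$-approximation must satisfy
\[
\alpha(1-mq)\ge1+q,\qquad \alpha(1+m\ell)\ge1+\ell.
\]
Adding these with weights $\ell$ and $q$ gives $\alpha\ge1+2\ell q$.

Conversely, for any profile let $q$ be the fraction of positive reports, and let $\ell=1-q$. The mechanism of~\cite{CYZ} is the Endpoint Vote with mean $m=(\ell-q)/(1+2\ell q)$. Since $-\ell\le\mu\le q$,
\[
(1+2\ell q)(1-m\mu)-(1+|\mu|)=2\min\{\ell(q-\mu),\,q(\ell+\mu)\}\ge0.
\]
Its ratio on this profile is therefore at most $1+2\ell q$, which is largest at the most balanced split.
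\end{proof}

Next we show that the constant $\sqrt{3/2}$ in Theorem~\ref{thm:su-upper} cannot be improved, even by mechanisms that are SP only in expectation.

\begin{theorem}\label{thm:su-lower}
For even $n$, every $\eps$-unanimous SP mechanism has approximation ratio at least $\frac32-\sqrt{3\eps/2}-O(\eps^{3/4})$ for social utility. The implied constant is absolute.
\end{theorem}

\begin{proof}
We may assume that $\eps>0$ is below a small absolute constant and that the ratio is $\frac32-g$ with $g>0$. Use the notation of Section~\ref{sec:char} for the profile with half the agents at each endpoint. There is a single piece, so $\Lambda=14$. Let $\rho=\eps^{1/4}\le(12\Lambda)^{-2}$ and $\sigma=\min\{2g,\rho\}$. By Lemma~\ref{lem:key}, $b(a,c)\le4\delta$ whenever $\min\{a,c\}\le\rho$. We estimate
\[
G(s)=m(\rho,s)-m(s,\rho),\qquad 0\le s\le\rho,
\]
from below using the approximation ratio, and from above using unanimity.

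Let $s\le\sigma$. The profile $\x^{s,1}$ has $\mu=(1-s)/2$, and its average utility is at most $1-m(s,1)\mu$. Hence
\[
1-m(s,1)\frac{1-s}2\ge\frac{3-s}{3-2g},
\]
which implies $m(s,1)\le-\frac23(\sigma-s)$. Symmetrically, $m(1,s)\ge\frac23(\sigma-s)$. By \eqref{eq:osc}, replacing the argument $1$ by $\rho$ changes each value by at most $8\delta/\rho$. Thus
\begin{equation}\label{eq:G1}
G(s)\ge\tfrac43(\sigma-s)-16\delta/\rho\qquad(0\le s\le\sigma).
\end{equation}

For any $s<\rho$, add the two instances of \eqref{eq:left} with $\{a,a'\}=\{s,\rho\}$ and $c=\rho$. Both waste functions are $8\delta$-Lipschitz on $[-\rho,0]$, so
\[
(\rho-s)\big(m(\rho,\rho)-m(s,\rho)\big)\ge-16\delta(\rho-s).
\]
In the same way, \eqref{eq:right} gives $m(\rho,s)-m(\rho,\rho)\ge-16\delta$. Therefore
\begin{equation}\label{eq:G2}
G(s)\ge-32\delta\qquad(0\le s<\rho).
\end{equation}

Now apply Lemma~\ref{lem:pay} at $(\rho,\rho)$ in both variables, with $h=\rho/M$, and add. Using \eqref{eq:key} and then Lemma~\ref{lem:axes}, we get
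\begin{align*}
h\sum_{0\le k<M}G(kh)&\le2b(\rho,\rho)-b(0,\rho)-b(\rho,0)+O(\rho\delta+h)\\
&\le b(0,\rho)+b(\rho,0)+O(\rho\delta+h)\le2\delta+O(\rho\delta+h).
\end{align*}
Bound the summands by \eqref{eq:G1} when $kh\le\sigma$ and by \eqref{eq:G2} otherwise, and let $M\to\infty$. This yields
\[
\tfrac23\sigma^2\le2\delta+16\delta\sigma/\rho+O(\rho\delta).
\]
Since $\sigma\le\rho$, it follows that $\sigma=O(\sqrt\eps)$. For small $\eps$ we then have $\sigma<\rho$, so $\sigma=2g$ and $\sigma/\rho=O(\eps^{1/4})$. Hence $\frac83g^2\le4\eps+O(\eps^{5/4})$, and so $g\le\sqrt{3\eps/2}+O(\eps^{3/4})$.
\end{proof}

\section{Minimum Utility}

\subsection{Upper Bound}

A simple way to be $\eps$-unanimous is to use the uniform lottery with probability $2\eps$ and an Endpoint Vote otherwise. This gives ratio $O(\sqrt n/\eps)$. We do better by observing that agents near the endpoints are indifferent to a symmetric contraction of the lottery between them. Their presence can therefore trigger the uniform lottery.

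For $\eps\in(0,\frac18]$, let $r=\sqrt{2\eps}$ and $\gamma=1-r$. Call a profile \emph{wide} if $\min_ix_i\le-\gamma$ and $\max_ix_i\ge\gamma$.

\begin{mechanism}
(Triggered Uniform Mechanism). Let $S=1$ if all reports are at most $0$, let $S=-1$ if all reports are positive, and otherwise let $S$ be a uniformly random sign. Independently, draw $R$ uniformly from $[0,1]$. With probability $1-r$, output $S$. With probability $r$, output $SR$ if the profile is wide, and $S\max\{R,\gamma\}$ otherwise.
\end{mechanism}

\begin{theorem}\label{thm:mu-upper}
For $\eps\in(0,\frac18]$, the Triggered Uniform Mechanism is SP and $\eps$-unanimous, and it is an $O(\sqrt{n/\eps})$-approximation for minimum utility.
\end{theorem}

\begin{proof}
Condition on the branch and on $R$. The output is then $Sz'$ on wide profiles and $Sz$ on all others, where either $z'=z$ or $z'<z=\gamma$. A fair lottery on $\{-v,v\}$ gives utility $\max\{v,|t|\}$ at $t$.

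Consider an agent at $t\le0$; the case $t>0$ is analogous. If all other reports are at most $0$, truth-telling yields $z$, a best point for her in $[-z,z]$. Otherwise she can obtain only $-z$ or one of the two fair lotteries, so her utility is at most $\max\{z,|t|\}$. Truth-telling attains this value unless the profile is wide, $z'<z=\gamma$ and $t>-\gamma$. In that case the other agents make the profile wide whatever she reports, so her report has no effect. Hence the mechanism is SP.

If all agents share a location, the profile is not wide and $S$ is a farthest endpoint. The output differs from $S$ with probability at most $r$, and then by at most $r$. The expected loss is at most $r^2=2\eps$.

On a wide profile, the output is uniform on $[-1,1]$ with probability $r$. The uniform lottery is an $O(\sqrt n)$-approximation for minimum utility~\cite{CLWa}, so the ratio is $O(\sqrt n/r)$. On any other profile, $S$ is at distance at least $r$ from all agents with probability at least $\frac12$. The minimum utility is then at least $(1-r)r/2\ge r/4$, while the optimum is at most $2$.
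\end{proof}

\subsection{Lower Bound}

\begin{theorem}\label{thm:mu-lower}
For $n\ge2$ and $\eps\in(0,\frac14]$, every $\eps$-unanimous SP mechanism has approximation ratio $\Omega(1/\sqrt\eps)$ for minimum utility, with an absolute implied constant. In particular, no unanimous SP mechanism has a finite ratio.
\end{theorem}

\begin{proof}
Use the notation of Section~\ref{sec:char} for the profile with one agent at $-1$ and the rest at $1$. There is a single piece, so $\rho=(12\Lambda)^{-2}$ is an absolute constant. Let $a=1-\sqrt\eps\ge\frac12$.

By Lemma~\ref{lem:key}, $b\le4\delta$ at $(\rho,\rho)$, $(\rho,a)$ and $(a,\rho)$. By \eqref{eq:osc}, both $m(\rho,a)$ and $m(a,\rho)$ are within $8\delta/\rho$ of $m(\rho,\rho)$. Inequalities \eqref{eq:left} and \eqref{eq:right} give
\begin{align*}
a\,m(a,a)-w_{a,a}(-a)&\ge a\,m(\rho,a)-8\delta,\\
-a\,m(a,a)-w_{a,a}(a)&\ge-a\,m(a,\rho)-8\delta.
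\end{align*}
Adding them and applying Lemma~\ref{lem:waste}, we obtain
\[
2\sqrt\eps\,b(a,a)\le w_{a,a}(-a)+w_{a,a}(a)\le16\delta+16\delta/\rho.
\]
So $b(a,a)=O(\sqrt\eps)$.

On the profile $\x^{a,a}$, a facility at $y$ has minimum utility $\big||y|-a\big|\le(1-|y|)+\sqrt\eps$. The mechanism therefore obtains at most $b(a,a)+\sqrt\eps=O(\sqrt\eps)$, whereas the midpoint obtains $a\ge\frac12$. The last assertion holds because a unanimous mechanism is $\eps$-unanimous for every $\eps>0$.
\end{proof}

\section{Conclusion}

Obeying the agents on just two profiles, those where everyone lives at the same endpoint, essentially confines a strategyproof mechanism to voting between the endpoints. Any improvement on the mechanism of Cheng et al.\ for social utility, and any finite ratio for minimum utility, must therefore sometimes choose a site to which all agents prefer another. For both objectives, the benefit of a small loss $\eps$ is governed by $\sqrt\eps$.

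Our lower bounds concern unanimous or nearly unanimous mechanisms, and they do not improve the bounds for unrestricted ones. We have not determined the social-utility tradeoff beyond its leading term in $\eps$, or the dependence on $n$ for minimum utility. It would also be interesting to know whether group strategyproofness in expectation, without unanimity, forces the ratio $\frac32$ for large $n$.

\end{document}
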